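# Tight Dependence on Subsampling Accuracy and Confidence in Private Second-Moment Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An input is $(m,\alpha,\beta)$-subsamplable when $m$ or more random draws reproduce its second moment matrix within a factor $1\pm\alpha$, except with probability $\beta$. For such inputs, Mahpud and Sheffet obtain accuracy $\gamma$ under $\rho$-zCDP from roughly $m\sqrt{d/\rho}\,(1/\gamma+\sqrt{\log R})$ points, where $R$ is the range. This bound does not improve as $\alpha$ or $\beta$ decreases. We show that, over a broad range of parameters, the sample complexity is

$$\Theta\left(m+\alpha^2m\sqrt{\frac d\rho}\left(\frac1{\gamma(\alpha+\gamma)}+\sqrt{\frac{\log(R^2/\alpha^2m)}{\log(1/\beta)}}\right)\right),$$

with no hidden logarithmic factors. In particular, the range enters through its logarithm *to base $1/\beta$*. The lower bound hides a subspace of dimension $\log(1/\beta)$ in a small part of the input. The matching algorithm is not computationally efficient. It replaces recursive preconditioning by a single draw from an envelope of Riemannian Gaussians.

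## 1 Introduction

A multiplicative approximation of a second moment matrix must be accurate in directions of small variance as well as large. Without privacy, a random subsample often provides one. Under zero-concentrated differential privacy (zCDP), more points are needed, and their number grows with the range of the data.

Mahpud and Sheffet [MS25] connected the two settings by giving a private algorithm for any input on which subsampling works. Their assumption has three parameters, but their sample bound uses only one. This paper finds the optimal dependence on all three.

**Subsamplability Assumption.** For $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, let $\Sigma_X=\frac1n\sum_i x_ix_i^T$. The *leverage* of $x_i$ is $x_i^T\Sigma_X^{-1}x_i$. Write $\Sigma_X[t]$ for the part of the sum $\Sigma_X$ that comes from points of leverage at most $t$.

**Definition 1.1 ([MS25]).** A distribution with second moment $\Sigma$ is *$(m,\alpha,\beta)$-subsamplable* if, for every $m'\ge m$, the empirical second moment $\hat\Sigma$ of $m'$ independent draws satisfies
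$$\Pr[(1-\alpha)\Sigma\preceq\hat\Sigma\preceq(1+\alpha)\Sigma]\ge1-\beta .$$
An input of size $n\ge m$ is subsamplable if the uniform distribution on its points is.

Call $X$ *valid* if it is $(m,\alpha,\beta)$-subsamplable, its points have norm at most $R$, and $\Sigma_X\succeq I$. As in [MS25], the task is to output $\tilde\Sigma$ with
$$(1-\gamma)\Sigma_{\rm eff}\preceq\tilde\Sigma\preceq(1+\gamma)\Sigma_X,\qquad \Sigma_{\rm eff}=\Sigma_X[(1+\alpha)m].\tag{1}$$
The *sample complexity* is the least $n_0\ge m$ such that, for each $n\ge n_0$, some $\rho$-zCDP algorithm achieves (1) with probability $0.9$ on every valid input of size $n$.

**Contributions.** Put $T=\log\big(R^2/(\alpha^2m)\big)$ and
$$n_*=m+\alpha^2m\sqrt{\frac d\rho}\left(\frac1{\gamma(\alpha+\gamma)}+\sqrt{\frac T{\log(1/\beta)}}\right).\tag{2}$$
Theorem 3.6 gives lower and upper bounds of order $n_*$. They show how far [MS25] can be improved.

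- At the parameters used there, $\alpha=1/2$ and $\beta=\Theta(1/T)$, the optimum is $m\sqrt{d/\rho}\,(1/\gamma+\sqrt{T/\log T})$. Only a power of $\log T$ can be gained.
- For smaller $\alpha$ and $\beta$ the gain is polynomial. Take $\alpha=d^{-1/5}$, $\log(1/\beta)=d^{1/5}$, a small constant $\gamma$ and large $d$. The optimum is $m(d^{1/10}+\sqrt T)/\sqrt\rho$, compared with $m\sqrt{dT/\rho}$.
- The dependence on the target accuracy changes from $1/\gamma^2$ to $1/\gamma$ as $\gamma$ drops below $\alpha$.

The role of $b\approx\log(1/\beta)$ is easiest to see at $\alpha=1/2$. A subsample misses an $\eta$-fraction of the input with probability about $e^{-\eta m}$. So two valid inputs with very different second moments must differ in at least about $N=bn/m$ points. That many points can carry $b$ new directions, whose description takes $bdT$ bits. Under zCDP they can reveal about $\rho N^2$ bits. Equating the two quantities gives the last term of (2).

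The harder step is to show that this is the only cost of the range, although the whole matrix takes $d^2T$ bits to describe. Our algorithm achieves this by giving noticeable probability only to answers that are correct for some nearby input.

Each bound has a side condition on $\beta$, stated in Theorem 3.6. We leave open whether the upper bound can be attained in polynomial time.

**Organization.** Section 2 collects background. Section 3 states and proves both bounds. Section 4 treats inputs drawn from a distribution, with outliers. Proofs of auxiliary lemmas are in Appendix A.

**Related Work.** The algorithm of [MS25] builds on the recursive preconditioner of Kamath, Li, Singhal and Ullman [KLSU19]. Both pay $\sqrt{\log R}$ through composition. Lower bounds of order $d^{3/2}$ for Gaussian covariance estimation in spectral norm appear in [KMS22, Nar24]. Recently d'Orsi, Novikov and McKelvie [dONM26] settled additive-error covariance release under pure privacy. These results do not involve the parameters of subsamplability.

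Our lower bound uses zCDP packing [BS16], the score attack [CWZ23], and the idea of placing the signal on a few large points [BD14]. Its new ingredient is a family of instances that meets all three subsamplability parameters at once.

The algorithm also draws on earlier ideas. Testing the distance to a set of good inputs comes from [DL09, BGSUZ21]. Brown, Hopkins and Smith [BHS23] built a covariance estimator that is stable in relative trace norm and used it for approximate privacy. We obtain such stability from an M-estimator of scatter [Mar76]. Envelopes of densities were used to extend purely private algorithms in [BCSZ18], and weighting answers by Hamming distance underlies [AD20, HKMN23]. Riemannian Gaussian noise and the role of curvature are studied in [J+23, CJMH26]. Deriving privacy from a log-Sobolev inequality goes back to [MASN16].

## 2 Preliminaries

**Notations.** Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, and $d_H$ is Hamming distance. The letter $C$ denotes an absolute constant that may change between occurrences. Set $b=\lceil\log(1/\beta)\rceil$ and $\kappa=e^T$. For a sufficiently large absolute constant $C_0$, we assume throughout that
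$$\alpha\le\tfrac12,\quad \gamma\le\tfrac1{C_0},\quad\rho\le1,\quad C_0\le\log\tfrac1\beta\le\tfrac d4,\quad m\ge \tfrac{C_0d}{\alpha^2},\quad R^2\ge C_0m.\tag{3}$$
Up to a constant, the bound on $m$ is the subsample size that a Gaussian requires.

**Definition 2.1 ([BS16]).** An algorithm is *$\rho$-zCDP* if its output laws $p,p'$ on any two inputs at Hamming distance one satisfy $D_{1+\lambda}(p\|p')\le\rho(1+\lambda)$ for all $\lambda>0$. Here $D_{1+\lambda}$ is the Rényi divergence.

The parameter $\rho$ adds under composition, and inputs at distance $N$ give KL divergence at most $\rho N^2$ [BS16]. Taking $\lambda=1$ gives $\chi^2(p\|p')\le e^{2\rho}-1\le7\rho$. We may assume that privacy holds on all of $(\mathbb R^d)^n$, by first replacing points of norm above $R$ by zero.

On the cone of positive definite $d\times d$ matrices, put $H_S(P)=\log(S^{-1/2}PS^{-1/2})$. Let $\delta_1(S,P)$ and $\delta_2(S,P)$ be the trace norm and the Frobenius norm of $H_S(P)$.

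**Fact 2.2 ([Bha07, Ch. 6], [DP19]).** Both $\delta_1$ and $\delta_2$ are metrics, invariant under congruence and inversion. The distance $\delta_2$ comes from a complete Riemannian metric with nonpositive sectional curvature and Ricci curvature at least $-d/4$. Moreover,
$$\|H_S(P)-H_S(P')\|_F\le\delta_2(P,P').$$
The function $\delta_2(S,\cdot)^2$ has Hessian at least $2$. Its gradient at $P$ is $-2H_P(S)$, when a tangent vector $V$ is represented by $P^{-1/2}VP^{-1/2}$.

**Fact 2.3 (Bakry–Émery and Herbst; see [BGL14]).** Let $e^{-V}$ be a probability density on a complete Riemannian manifold, with $\mathrm{Ric}+\nabla^2V\ge a>0$. Every $1$-Lipschitz $f$ satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2/(2a)}$ for all real $\lambda$.

Let $\nu$ be the density proportional to $\cos^2(x/a)$ on $|x|\le\pi a/2$, with $a$ chosen to make the variance one. It is even, continuously differentiable on $\mathbb R$, and supported in $[-3,3]$. Its score $\psi=-\nu'/\nu$ has mean zero and second moment $\pi^2/3-2<2$.

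**Fact 2.4 (Bernstein's inequality over a net; see [Ver18]).** For independent $\zeta_i\sim\nu^{\otimes r}$, fixed reals $a_i$, and $1\le q\le r$,
$$\Big(\mathbb E\big\|\textstyle\sum_ia_i(\zeta_i\zeta_i^T-I)\big\|^q\Big)^{1/q}\le C\big(\sqrt r\,\|a\|_2+r\|a\|_\infty\big).$$

## 3 Technical Analysis

### 3.1 Baseline

Our point of comparison is the main theorem of [MS25]. With $T_0=\Theta(\log(R^2/m))$ and $\beta=O(\alpha/T_0)$, it achieves (1) with constant probability from
$$O\Big(m\sqrt{d/\rho}\,\big(1/\gamma+\sqrt{T_0}\log T_0\big)\Big)$$
points. Our proofs do not use this theorem.

### 3.2 Finding the Effective Parameters

Small $\alpha$ and small $\beta$ constrain an input in different ways. Small $\alpha$ forces a constant share of the second moment onto points of leverage $O(\alpha^2m)$.

**Lemma 3.1.** Let $y\in\mathbb R^k$ be random with $\mathbb Eyy^T=I$. In place of (3), assume only $\alpha\le1/2$, $\beta\le1/50$ and $\alpha^2m\ge k$. Suppose that $m$ independent copies satisfy $\|\frac1m\sum_i y_iy_i^T-I\|\le\alpha$ with probability at least $1-\beta$. Then:

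- (a) $\Pr[\|y\|^2>5\alpha m]\le5\beta/m$.
- (b) $\mathbb E\big[\|y\|^2yy^T\,\mathbf 1\{\|y\|^2\le5\alpha m\}\big]\preceq60\alpha^2m\,I$.
- (c) $\mathbb E\big[yy^T\,\mathbf 1\{\|y\|^2\le400\alpha^2m\}\big]\succeq I/4$.

The proof, in Appendix A, is a matrix version of Kolmogorov's converse inequality. Small $\beta$ improves the threshold in (c) by a factor of $b$, but only one direction at a time.

**Lemma 3.2.** Let $x$ be drawn from an $(m,\alpha,\beta)$-subsamplable distribution with second moment $\Sigma\succ0$. Put $y=\Sigma^{-1/2}x$ and $\tau=10^4\alpha^2m/b$. Then $\mathbb E\min\{\langle y,u\rangle^2,\tau\}\ge1/4$ for every unit vector $u$.

*Proof.* Draw $j=\lfloor b/6\rfloor$ blocks of $m_1=\lceil m/j\rceil\le24m/b$ points each. If the average of $\langle y,u\rangle^2$ exceeds $1+\alpha$ in every block, the combined subsample fails. So a single block does this with probability at most $\beta^{1/j}\le e^{-5}$. The same holds for falling below $1-\alpha$. Since $2e^{-5}<1/50$ and $\alpha^2m_1\ge1$, Lemma 3.1(c) applies to the scalar $\langle y,u\rangle$ with sample size $m_1$. Finally, $400\alpha^2m_1\le\tau$. ∎

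**Definition 3.3.** An input $X$ is *$(M,b)$-regular* if:

1. its points have norm at most $R$, and $\Sigma_X\succeq I/100$;
2. $\Sigma_X[M]\succeq\Sigma_X/100$;
3. $\frac1n\sum_{i\notin J}x_ix_i^T\succeq\Sigma_X/100$ whenever $|J|\le bn/M$.

**Corollary 3.4.** Every valid input is $(M,b)$-regular for $M=10^6\alpha^2m$.

*Proof.* Item 2 follows from Lemma 3.1(c). Deleting $bn/M$ points lowers the truncated average in Lemma 3.2 by at most $\tau b/M=1/100$, which gives item 3. ∎

From now on $M=10^6\alpha^2m$, and "regular" means $(M,b)$-regular.

### 3.3 Main Algorithm and Theorem

Set $L=200M$ and $K=\lfloor n/(4L)\rfloor$. Let $s(X)$ be the Hamming distance from $X$ to the set of regular inputs, which we may assume is nonempty. Let $\mathcal N=\{Y:s(Y)\le K\}$.

For a list $Y$ of any length, define
$$\Phi_Y(S)=\frac1n\sum_{y\in Y}\min\Big\{1,\frac L{y^TS^{-1}y}\Big\}\,yy^T .$$
Let $S(Y)$ be the largest positive definite fixed point of $\Phi_Y$. Lemma 3.9 shows that it exists for $Y\in\mathcal N$.

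Let $g_S(P)\propto\exp(-d\,\delta_2(S,P)^2)$ be a probability density with respect to Riemannian volume. By congruence invariance, its normalizing constant does not depend on $S$.

> **Algorithm 1: One-Shot Preconditioner.** Input: $X$, $\rho$.
>
> 1. Set $\sigma=10^{-8}\rho$.
> 2. For integers $0\le j<K$, let $G_{X,j}=g_{S(X)}$ if $s(X)\le j$, and $G_{X,j}=0$ otherwise.
> 3. For $j\ge K$, let $G_{X,j}=\sup\{g_{S(Y)}:Y\in\mathcal N,\ d_H(X,Y)\le j-K\}$. The supremum is pointwise, and $\sup\emptyset=0$.
> 4. Output $P$ with sub-probability density $p_X=0.98\max_{j\ge0}e^{-\sigma j^2}G_{X,j}$. With the remaining probability, output $\perp$.

The density is deliberately left unnormalized, since no accuracy is needed on irregular inputs.

**Theorem 3.5.** Let $D=d(1+T/b)$ and $F_0=200e^{10}$. If $n\ge CM\sqrt{D/\rho}$, then Algorithm 1 is well defined and $\rho$-zCDP. On a regular input, its output satisfies $\Sigma_X/F_0\preceq P\preceq F_0\Sigma_X$ with probability at least $0.97$.

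> **Algorithm 2: Second Moment Estimation.** Input: $X$, $\rho$, $\gamma$.
>
> 1. Run Algorithm 1 with parameter $\rho/2$ to get $P$. Stop if it returns $\perp$.
> 2. Set $L_\gamma=\min\{5\alpha m,\ 800\alpha^2m/\gamma\}$. Keep the points with $x^TP^{-1}x\le F_0L_\gamma$.
> 3. Draw a symmetric $Z$ whose entries on and above the diagonal are independent centered Gaussians of standard deviation $2F_0L_\gamma/(n\sqrt\rho)$.
> 4. Output $\tilde\Sigma=\frac1n\sum_{\rm kept}xx^T+P^{1/2}ZP^{1/2}$.

**Theorem 3.6 (Main).** Assume (3), and let $n_*$ be as in (2).

1. If $\log(1/\beta)\le10(1+\gamma/\alpha)\log(n_*/m)$, the sample complexity is $\Omega(n_*)$. This holds even for inputs with $\Sigma_{\rm eff}=\Sigma_X$.
2. If $\beta\le\gamma/100$ or $\alpha\ge1/4$, the sample complexity is $O(n_*)$, and Algorithm 2 attains this bound.

The condition in part 1 allows $\beta$ to be as small as $(m/n_*)^{10}$, and exponentially small in $\gamma/\alpha$. It arises because subsamples are drawn with replacement, so for still smaller $\beta$ repeated draws of one point matter. For distributions, the range term is necessary without this condition (Section 4). Part 2 does not require $\beta$ to decrease with $R$.

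### 3.4 The Lower Bound

The hard inputs consist of two random groups of points. The next lemma, proved in Appendix A, bounds the subsampling error of one group.

**Lemma 3.7.** Let $w_i$ count the occurrences of $i$ among $m$ uniform draws from $[n]$, and let $\mu=m/n\le1$. Independently draw $\zeta_1,\dots,\zeta_N\sim\nu^{\otimes r}$, where $N\le n$ and $r\ge b$. Suppose that $t\ge3$ satisfies
$$\mu N\le rt^2\qquad\text{and}\qquad b+\log r\le t\log(t/\mu).$$
Then $\big(\mathbb E\|\sum_{i\le N}(w_i-\mu)\zeta_i\zeta_i^T\|^b\big)^{1/b}\le Crt$.

**The construction.** We choose a large constant $C_1$, then a small constant $c$, and then $C_0$. Note that (3) forces $d\ge4C_0$.

If $n_*\le m/c^2$, part 1 holds because the sample complexity is at least $m$. Otherwise set $n=\lceil cn_*\rceil$, so that $n/m\ge\sqrt{n_*/m}$. We show that no algorithm succeeds at this size. There are two cases, according to the larger term inside the parentheses of (2).

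- *Range case:* $n\le8c\,\alpha^2m\sqrt{dT/(\rho\log(1/\beta))}$. Set $r=b$ and $\theta=1$.
- *Accuracy case:* $n\le8c\,\alpha^2m\sqrt{d/\rho}\,/(\gamma(\alpha+\gamma))$. Set $k=\lfloor d/2\rfloor$, $r=2k$ and $\theta=1200\gamma\le1/16$.

In both cases put
$$\mu=\frac mn,\qquad t=2C_1\Big(1+\frac\theta\alpha\Big),\qquad N=\Big\lceil \frac{C_1\theta\, t\,r}{\alpha\mu}\Big\rceil .$$
From $\theta\ge\gamma$, $n\ge cn_*$ and (3) we get
$$N/r\ge c\sqrt d\ge d^{1/4},\qquad \mu N\le rt^2,\qquad N\le n/2.\tag{4}$$

For $\Gamma\in\mathbb R^{d\times r}$, the input $X_\Gamma$ consists of:

- $N$ *signal points* $\sqrt{n/N}\,\Gamma\zeta_i$, with $\zeta_i\sim\nu^{\otimes r}$;
- $n-N$ *base points* $2\zeta_i$, with $\zeta_i\sim\nu^{\otimes d}$.

All the $\zeta_i$ are independent. Let $Q$ and $Q_0$ be the averages of $\zeta_i\zeta_i^T$ over the signal and base indices. Call $\Gamma$ *admissible* if $\|\Gamma\|^2\le2\kappa$ in the range case, or $\|\Gamma\|^2\le16\theta$ in the accuracy case.

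**Claim 3.8.** With probability at least $0.99$ over the $\zeta_i$, we have $\|Q-I\|\le10^{-4}$, and the following holds for all admissible $\Gamma$. The input $X_\Gamma$ is valid, has $\Sigma_{\rm eff}=\Sigma_{X_\Gamma}$, and satisfies
$$I+\tfrac12\Gamma\Gamma^T\preceq\Sigma_{X_\Gamma}\preceq6(I+\Gamma\Gamma^T).\tag{5}$$

*Proof.* We first check the hypotheses of Lemma 3.7. Put $h=t/\mu$. By (4), $h^2\ge t^2/\mu\ge N/r\ge d^{1/4}$, so $\log d\le8\log h$. Also $h\ge\sqrt{n_*/m}$, so the condition of part 1 gives $b\le40(1+\gamma/\alpha)\log h$. Hence $b+\log d\le t\log h$. The lemma therefore applies to the signal with parameter $t$, and to the base with parameter $\sqrt{m/d}\ge t$.

By Markov's inequality and Fact 2.4, the following hold together with probability $0.99$:

- $Q$ and $Q_0$ are within $10^{-4}$ of the identity;
- both conclusions of Lemma 3.7 hold conditionally on the $\zeta_i$, with a larger absolute constant.

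Fix such an outcome, and write $\Sigma=\Sigma_{X_\Gamma}=4(1-N/n)Q_0+\Gamma Q\Gamma^T$. This gives (5), and hence $\|\Sigma^{-1/2}\Gamma\|^2\le\min\{2,\|\Gamma\|^2\}\le16\theta$.

A subsample of size $m$ has $\hat\Sigma-\Sigma=\frac1m\sum_i(w_i-\mu)x_ix_i^T$. The $L^b$ norm of its relative error $\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|$ is thus at most
$$C\sqrt{\frac dm}+16\theta\,\frac{Crt}{\mu N}\le\frac{C\alpha}{\sqrt{C_0}}+\frac{16C\alpha}{C_1}\le\frac\alpha e .$$
The mean of $m'\ge m$ draws is the average of the means of its $m$-element subsets, so the same bound holds for every $m'\ge m$. By Markov's inequality, the failure probability is at most $e^{-b}\le\beta$.

It remains to bound norms and leverages. For a base point, the squared norm and the leverage are at most $36d\le m$. For a signal point, use $\|\zeta_i\|^2\le9r$ and $rn/N\le\alpha m/(C_1\theta t)$. Its leverage is at most $144\alpha m/(C_1t)\le m$. Its squared norm is at most $m$ in the accuracy case, and at most $9\kappa\alpha^2m/C_1^2\le R^2$ in the range case. ∎

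*Proof of Theorem 3.6, part 1.* Suppose that a $\rho$-zCDP algorithm succeeds at size $n$.

**Range case.** Fix the $\zeta_i$ as in Claim 3.8. For $B\in\mathbb R^{(d-b)\times b}$ with $\|B\|\le1$, take
$$\Gamma_B=\sqrt\kappa\begin{pmatrix}I_b\\ B\end{pmatrix},$$
and let $\Sigma_B$ be the resulting second moment. If one output is correct for both $B$ and $B'$, then $\Sigma_B\preceq3\Sigma_{B'}$. Test this inequality on $v=(-B'^Tu,u)$ with $\|u\|=1$. Since $\Gamma_{B'}^Tv=0$ and $\|v\|^2\le2$, (5) gives
$$\tfrac\kappa2\|(B-B')^Tu\|^2\le36 .$$
So matrices at distance at least $9/\sqrt\kappa$ have disjoint sets of correct outputs.

By comparing volumes, there is a family with this separation and of size at least $(\sqrt\kappa/9)^{b(d-b)}\ge e^{bdT/8}$. The corresponding inputs differ only in their $N$ signal points. Fano's inequality gives
$$\rho N^2\ge0.9\,bdT/8-\log2\ge bdT/10 .$$
But $N\le CC_1^2bn/(\alpha^2m)\le CC_1^2c\sqrt{bdT/\rho}$. This is a contradiction for small $c$.

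**Accuracy case.** Draw $A\in\mathbb R^{k\times k}$ with independent centered Gaussian entries of variance $1/k$. Take
$$\Gamma=\sqrt\theta\begin{pmatrix}I&0\\A&I\end{pmatrix},$$
adding a zero row if $d$ is odd. Subtract the contribution of the base points from the algorithm's output, divide by $\theta$, and let $\hat A$ be the block in the position of $A$. Put $F=\hat A/\|\hat A\|_F$, or $F=0$ if this is undefined. As a function of the signal points, $F$ is $\rho$-zCDP.

With probability at least $0.88$, the event of Claim 3.8 holds, $\|A\|\le3$, $\|A\|_F\ge0.99\sqrt k$, and the algorithm succeeds. In that case $\|\Sigma_{X_\Gamma}\|\le12$, so
$$\|\hat A-A\|\le12\gamma/\theta+16\|Q-I\|\le0.02 .$$
It follows that $\langle F,A\rangle\ge\|A\|_F-2\|\hat A-A\|_F\ge0.9\sqrt k$. On the complementary event use $\langle F,A\rangle\ge-\|A\|_F$ and Cauchy–Schwarz. Together these give
$$\mathbb E\langle F,A\rangle\ge(0.88\cdot0.9-\sqrt{0.12})\sqrt k\ge0.4\sqrt k.\tag{6}$$

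Write $\zeta_i=(u_i,\xi_i)$, so that signal point $i$ is a fixed multiple of $(u_i,Au_i+\xi_i)$. Its score with respect to $A$ is $V_i=\psi(\xi_i)u_i^T$, with $\psi$ applied coordinatewise. Because $\nu$ is continuously differentiable and compactly supported, we may differentiate $\mathbb E[F\mid A]$ under the integral. Gaussian integration by parts in $A$ yields
$$k\,\mathbb E\langle F,A\rangle=\sum_{i\le N}\mathbb E\langle F,V_i\rangle .\tag{7}$$

Let $F'$ be computed like $F$, with signal point $i$ replaced by zero. It is independent of $V_i$, so $\mathbb E\langle F',V_i\rangle=0$ and $\mathbb E\langle F',V_i\rangle^2\le2$. Given $A$ and all the $\zeta_j$, the $\chi^2$ divergence of $F$ from $F'$ is at most $7\rho$. Cauchy–Schwarz now gives $\mathbb E\langle F,V_i\rangle\le\sqrt{14\rho}$.

With (6) and (7), this implies $N\ge0.1\,k^{3/2}/\sqrt\rho$. But
$$N\le CC_1^2\,\gamma(\alpha+\gamma)\frac{dn}{\alpha^2m}\le CC_1^2c\,\frac{d^{3/2}}{\sqrt\rho},$$
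which is again a contradiction for small $c$. ∎

### 3.5 Algorithm's Analysis

The central lemma says that changing $qK$ points moves $S(Y)$ substantially in only $O(q)$ directions. Moreover, no direction moves by more than a constant factor unless $q>b$.

**Lemma 3.9.** If $X$ is regular and $d_H(X,Y)\le K$, then $S(Y)$ exists and
$$\Sigma_X/200\preceq S(Y)\preceq2\Sigma_X.\tag{8}$$
Let $Y,Y'\in\mathcal N$ satisfy $d_H(Y,Y')\le qK$ for a real $q>0$. The eigenvalues $h_i$ of $H_{S(Y)}(S(Y'))$ satisfy:

- (a) $\sum_i\min\{1,|h_i|\}\le400q$.
- (b) If $q\le b$, then $\sum_i|h_i|\le Cq$.
- (c) If $q\ge1$, then $\max_i|h_i|\le\log\big(400(1+qR^2/M)\big)$.

*Proof.* The map $\Phi_Y$ is continuous and monotone in the Loewner order. Call $S_0\succ0$ a *subsolution* if $\Phi_Y(S_0)\succeq S_0$. The iterates of $\Phi_Y$ started at $\frac1n\sum_{y\in Y} yy^T$ decrease and stay above every subsolution. So if a subsolution exists, they converge to a fixed point that dominates all subsolutions.

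Define the *core* to be the points common to $X$ and $Y$ whose leverage in $X$ is at most $M$. Their contribution $B=\frac1n\sum_{\rm core}yy^T$ satisfies
$$B\succeq(1/100-KM/n)\Sigma_X\succeq\Sigma_X/200.$$
Core points have weight one in $\Phi_Y(S)$ whenever $S\succeq\Sigma_X/200$. Hence $\Sigma_X/200$ is a subsolution. Each term of $\Phi_Y(S)$ is at most $(L/n)S$, so $S(Y)\preceq\Sigma_X+S(Y)/4$. This proves (8), and also $B\succeq S(Y)/400$.

For (a), write $S=S(Y)$ and $S'=S(Y')$. Let $U$ be $Y$ with the differing points of $Y'$ appended. Both $S$ and $S'$ are subsolutions for $U$, so $S_U=S(U)$ dominates both. Multiplying the fixed point equations by the inverses and taking traces gives
$$\frac1n\sum_{y\in Y}\min\{y^TS^{-1}y,L\}=d=\frac1n\sum_{y\in U}\min\{y^TS_U^{-1}y,L\}.$$
The appended points contribute at most $qKL/n\le q/4$ on the right. Every point of $Y$ contributes at least as much on the left as on the right. Keeping only the differences from core points, we get $\operatorname{tr}\big(B(S^{-1}-S_U^{-1})\big)\le q/4$. Therefore
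$$\operatorname{tr}(I-SS_U^{-1})\le100q .$$
Since $S'\preceq S_U$, monotonicity of eigenvalues gives $\sum_{h_i>0}(1-e^{-h_i})\le100q$. Exchanging $Y$ and $Y'$ handles the negative $h_i$. Now (a) follows from $1-e^{-x}\ge\frac12\min\{1,x\}$.

Let $X,X'$ be regular inputs within distance $K$ of $Y,Y'$. They differ in at most $(q+2)K$ points. If $q\le b$, this is at most $bn/M$, so item 3 of regularity gives $\Sigma_X/100\preceq\Sigma_{X'}\preceq100\Sigma_X$. By (8), $\max_i|h_i|\le C$, and (b) follows from (a).

If $q\ge1$, then $\Sigma_{X'}\preceq\Sigma_X+(3qKR^2/n)I\preceq(1+qR^2/M)\Sigma_X$. The same holds with $X$ and $X'$ exchanged, so (8) gives (c). ∎

The next lemma collects the properties of the noise. It is proved in Appendix A.

**Lemma 3.10.** Let $P\sim g_S$.

- (a) $\Pr[\|H_S(P)\|>10]\le0.01$.
- (b) Put $f_0=\log(g_S(P)/g_{S'}(P))$ and $v=d\,\delta_2(S,S')^2$. Then $0\le\mathbb Ef_0\le2v$, and $\mathbb Ee^{\lambda(f_0-\mathbb Ef_0)}\le e^{2v\lambda^2}$ for all real $\lambda$.
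- (c) $\int\sup\{g_{S'}:\delta_1(S,S')\le w\}\le2\cdot9^de^{8dw^2}$.

We can now bound the mass of the envelope. This is the step at which $T$ gets divided by $b$.

**Lemma 3.11.** For every input $X$ and integer $q\ge1$, we have $\int G_{X,(q+1)K}\le e^{Cq^2D}$.

*Proof.* The supremum runs over $Y\in\mathcal N$ within distance $qK$ of $X$. If there are any, fix one, $Y_0$. All the others are within $2qK$ of it.

If $2q\le b$, Lemma 3.9(b) places all the $S(Y)$ in one $\delta_1$-ball of radius $Cq$. Lemma 3.10(c) then finishes the proof.

Suppose $2q>b$, and apply a congruence taking $S(Y_0)$ to $I$. Put $\Lambda=400(1+2qR^2/M)$ and $k=\min\{d,800q\}$. Replace by zero every eigenvalue of $\log S(Y)$ that lies in $[-1,1]$. By Lemma 3.9(a,c), this moves $S(Y)$ by at most $800q$ in $\delta_1$. The result has the form $I+E$ with $\operatorname{rank}E\le k$, and its spectrum lies in $[1/\Lambda,\Lambda]$.

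Write $E=VW^T$, where $V,W\in\mathbb R^{d\times k}$ have norm at most $\sqrt\Lambda$. Cover each factor to precision $\Lambda^{-3/2}/8$. This partitions the possible matrices $I+E$ into at most $(17\Lambda^2)^{2kd}$ cells of spectral diameter at most $1/(2\Lambda)$. For two matrices in one cell, the relative eigenvalues lie in $[1/2,3/2]$, and at most $2k$ of them differ from one. Their $\delta_1$-distance is therefore at most $2k$.

Thus $\exp(Cqd\log\Lambda)$ balls of $\delta_1$-radius $Cq$ cover all the $S(Y)$. Since $\log\Lambda\le C(q+T)$ and $2q>b$, we have
$$qd\log\Lambda\le Cq^2d(1+T/b).$$
Summing Lemma 3.10(c) over the balls completes the proof. ∎

Finally we need the standard passage from a subgaussian privacy loss to zCDP (compare [BS16]). A proof of this form is in Appendix A.

**Lemma 3.12.** Let $p,p'$ be mutually absolutely continuous laws, and let $f=\log(dp/dp')$. Suppose $\mathbb E_pe^{f_+^2/v}\le6$ and $\mathbb E_{p'}e^{(-f)_+^2/v}\le6$. Then $D_{1+\lambda}(p\|p')\le10v(1+\lambda)$ for all $\lambda>0$.

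*Proof of Theorem 3.5.* The bound on $n$ makes $\sigma K^2/D$ as large a constant as we wish. Group the indices $j\ge K$ into intervals $[qK,(q+1)K)$. Lemma 3.11 gives
$$\int\max_{j\ge K}e^{-\sigma j^2/2}G_{X,j}\le\sum_{q\ge1}e^{-\sigma q^2K^2/2+Cq^2D}\le0.01.\tag{9}$$
Hence $\int p_X\le0.98\cdot1.01<0.99$. The algorithm is well defined, and it outputs $\perp$ with probability at least $0.01$ on every input.

**Utility.** A regular input has $p_X\ge0.98\,g_{S(X)}$. Apply (8) and Lemma 3.10(a).

**Privacy.** Let $X,X'$ be neighbors and let $f=\log(p_X/p_{X'})$. Both densities are positive because $G_{X,K+n}>0$. At a point $P$, let $j$ attain the maximum that defines $p_X(P)$.

- If $j\ge K$, then $G_{X',j+1}\ge G_{X,j}$. So $f\le\sigma(2j+1)$.
- If $j<K$, then $s(X')\le j+1\le K$ and $G_{X',j+1}=g_{S(X')}$. So $f\le\sigma(2j+1)+f_0$, where $f_0=\log(g_{S(X)}/g_{S(X')})$.

In either case,
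$$\frac{f_+^2}{64\sigma}\le\frac{\sigma j^2}4+\frac1{16}+\mathbf 1\{j<K\}\frac{f_0^2}{32\sigma}.$$

If the second case occurs for some $P$, then $X,X'\in\mathcal N$. Lemma 3.9(b) with $q=1/K$ gives $d\,\delta_2(S(X),S(X'))^2\le Cd/K^2\le\sigma$. By Lemma 3.10(b), the centered variable $\bar f_0$ is subgaussian with variance proxy $4\sigma$, so $\mathbb Ee^{\bar f_0^2/(16\sigma)}\le\sqrt2$. Also $f_0^2\le2\bar f_0^2+8\sigma^2$. Thus $\int g_{S(X)}e^{f_0^2/(32\sigma)}\le2$. Together with (9), this gives
$$\int p_X\,e^{f_+^2/(64\sigma)}\le e^{1/16}(2+0.01)\le3 .$$

It remains to handle $\perp$. The last bound implies
$$\int(p_X-p_{X'})_+\le\int p_Xf_+\le24\sqrt\sigma,$$
and the same holds with $X$ and $X'$ exchanged. Both probabilities of $\perp$ are at least $0.01$, so their log ratio is at most $2400\sqrt\sigma$ in absolute value. Lemma 3.12 therefore applies with $v=2400^2\sigma$, and $10v\le\rho$. ∎

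*Proof of Theorem 3.6, part 2.* For fixed $P$, the kept sum conjugated by $P^{-1/2}$ has Frobenius sensitivity at most $2F_0L_\gamma/n$. Steps 2–4 of Algorithm 2 are thus a $\rho/2$-zCDP Gaussian mechanism. Privacy follows by composition.

Let $X$ be valid, let $n\ge Cn_*$, and write $\Sigma=\Sigma_X$. By Corollary 3.4 and Theorem 3.5, with probability $0.97$ the matrix $P$ is within a factor $F_0$ of $\Sigma$. The kept sum then lies between $\Sigma_X[L_\gamma]$ and $\Sigma$. There are three sources of error.

- *Noise.* With probability $0.99$, $\|Z\|\le CL_\gamma\sqrt{d/\rho}/n$. Since $L_\gamma\le C\alpha^2m/(\alpha+\gamma)$, the added matrix lies between $-0.15\gamma\Sigma$ and $0.15\gamma\Sigma$.
- *Leverage in $(L_\gamma,5\alpha m]$.* By Lemma 3.1(b), these points contribute at most $0.075\gamma\Sigma$.
- *Leverage in $(5\alpha m,(1+\alpha)m]$.* This interval is empty when $\alpha\ge1/4$. Otherwise Lemma 3.1(a) bounds the contribution by $7.5\beta\Sigma\preceq0.075\gamma\Sigma$.

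Hence $\Sigma_{\rm eff}-0.3\gamma\Sigma\preceq\tilde\Sigma\preceq(1+\gamma)\Sigma$.

A successful subsample of size $m$ contains no point of leverage above $(1+\alpha)m$. Taking the expectation of $\hat\Sigma$ on the event of success gives $\Sigma_{\rm eff}\succeq(1-\beta)(1-\alpha)\Sigma\succeq\Sigma/3$. This proves (1). ∎

## 4 Applications: Distributional Input with Outliers

When the input is sampled from a subsamplable distribution, the side conditions of Theorem 3.6 are not needed for the range term. The preconditioner also tolerates a constant fraction of outliers.

**Theorem 4.1.** Assume (3). Consider $(m,\alpha,\beta)$-subsamplable distributions $\mathcal D$ on the ball of radius $R$ with $\Sigma_{\mathcal D}\succeq I$.

1. Let $X$ consist of a fixed number $n'\ge n/2$ of independent draws from $\mathcal D$, together with $n-n'$ arbitrary points of the ball that satisfy $\frac1n\sum_{\rm out}xx^T\preceq\Sigma_{\mathcal D}$. If
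$$n\ge C\Big(m+\alpha^2m\sqrt{d/\rho}\,\big(1+\sqrt{T/b}\big)\Big),$$
then Algorithm 1 approximates $\Sigma_{\mathcal D}$ within a factor $4F_0$ with probability $0.9$.
2. Let $F\ge1$ and $\kappa\ge(3F)^4$. Even without outliers, a $\rho$-zCDP algorithm that approximates every such $\Sigma_{\mathcal D}$ within a factor $F$ with probability $0.9$ needs $n=\Omega\big(\alpha^2m\sqrt{dT/(b\rho)}\big)$.

*Proof.* For part 1, put $y=\Sigma_{\mathcal D}^{-1/2}x$, $M_1=6000\alpha^2m$ and $\bar y=y\,\mathbf 1\{\|y\|^2\le M_1\}$. By Lemmas 3.1(a,b) and 3.2, every unit $u$ has
$$\mathbb E\min\{\langle\bar y,u\rangle^2,\tau\}\ge\tfrac14-0.01-5\beta\tau/m\ge0.2 .$$
The map $z\mapsto\min\{z,\tau\}$ is $1$-Lipschitz. Apply symmetrization, the contraction principle and the matrix Bernstein inequality. They bound the expected deviation of the empirical average, uniformly in $u$, by
$$4\,\mathbb E\Big\|\frac1{n'}\sum_i\varepsilon_i\bar y_i\bar y_i^T\Big\|\le C\Big(\sqrt{\frac{M_1\log d}n}+\frac{M_1\log d}n\Big)\le10^{-4},$$
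where the $\varepsilon_i$ are random signs. So with probability $0.99$, all unit $u$ satisfy $\frac1n\sum_{i\le n'}\min\{\langle\bar y_i,u\rangle^2,\tau\}\ge0.09$. Deleting $bn/M$ points lowers this sum by at most $0.01$.

Since $n'\ge m$, we also have $\Sigma_{\mathcal D}/4\preceq\Sigma_X\preceq2.5\,\Sigma_{\mathcal D}$ with probability $1-\beta$. The points counted above then have leverage at most $4M_1\le M$. Thus $X$ is regular, and Theorem 3.5 applies.

For part 2, put $p=C_1b/(\alpha^2m)$. Let $\mathcal D_B$ output $p^{-1/2}\Gamma_B\zeta$ with probability $p$, where $\zeta\sim\nu^{\otimes b}$, and a base point otherwise. It is supported in the ball of radius $R$, and its second moment is $4(1-p)I+\Gamma_B\Gamma_B^T$.

Take $m'\ge m$ draws and condition on which of them are signal. Fact 2.4, together with Bernstein's inequality for their number, bounds the $L^b$ norm of the relative error by
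$$C\sqrt{d/m'}+C\sqrt{b/(pm')}\le\alpha/e.$$
So $\mathcal D_B$ is subsamplable.

The test vector of Section 3.4 shows that $B$ and $B'$ share no correct output when $\|B-B'\|\ge3F/\sqrt\kappa$. There are again $e^{bdT/8}$ matrices with this separation. Samples from any two of these distributions can be coupled to differ in at most $N\sim\mathrm{Bin}(n,p)$ points. By convexity, the KL divergence between the outputs is at most $\rho\,\mathbb EN^2\le\rho(np+1)^2$. Fano's inequality gives $np=\Omega(\sqrt{bdT/\rho})$. ∎

For example, a linear image of the uniform distribution on a sphere is $(O(d),1/2,e^{-d/4})$-subsamplable. The range then costs $d\sqrt{T/\rho}$ samples, compared with $d^{3/2}\sqrt{T/\rho}$ in the ellipsoid example of [MS25].

For constant-factor approximation, part 1 also allows half of the input to be outliers. The analysis of [MS25] allows an $O(\beta/m)$ fraction, under a comparable bound on the outliers' second moment.

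## A Missing Proofs

**Proof of Lemma 3.1.** Take a second independent sample $y_i'$ and put $Z_i=y_iy_i^T-y_i'y_i'^T$. The $Z_i$ are independent and symmetrically distributed, and $\Pr[\|\sum_{i\le m}Z_i\|>2\alpha m]\le2\beta$. By Lévy's inequality, all partial sums have norm at most $2\alpha m$ with probability at least $1-4\beta$. On that event every $\|Z_i\|\le4\alpha m$.

(a) Let $\pi=\Pr[\|y\|^2>5\alpha m]$. Markov's inequality gives $\Pr[\|y\|^2\le\alpha m]\ge1/2$. Since $\|Z_i\|\ge\big|\|y_i\|^2-\|y_i'\|^2\big|$, we have $\Pr[\|Z_i\|>4\alpha m]\ge\pi$. Therefore $e^{-\pi m}\ge1-4\beta\ge e^{-5\beta}$.

(b) Let $\bar Z_i=Z_i$ if both squared norms are at most $5\alpha m$, and $\bar Z_i=0$ otherwise. These matrices are centered and have norm at most $5\alpha m$. By (a), all their partial sums have norm at most $2\alpha m$ with probability at least $1-14\beta\ge1/2$.

Let $J$ be the first time the norm of the partial sum exceeds $2\alpha m$, or $m$ if it never does. Then $\mathbb EJ\ge m/2$, and optional stopping gives
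$$\mathbb EJ\cdot\mathbb E\bar Z_1^2=\mathbb E\Big(\sum_{i\le J}\bar Z_i\Big)^2\preceq(7\alpha m)^2I .$$
Let $V$ be the matrix in (b), and let $A=\mathbb E[yy^T\mathbf 1\{\|y\|^2\le5\alpha m\}]\preceq I$. Expanding the square gives $\mathbb E\bar Z_1^2=2(1-\pi)V-2A^2$. Hence $1.8\,V\preceq(98\alpha^2m+2)I$, which proves (b).

(c) With probability at least $1-6\beta$, the sample succeeds and has no point with $\|y_i\|^2>5\alpha m$. Taking expectations gives $A\succeq(1-6\beta)(1-\alpha)I\succeq0.44\,I$. By (b), points with $\|y\|^2>400\alpha^2m$ contribute at most $0.15\,I$ to $A$. ∎

**Proof of Lemma 3.7.** Put $h=t/\mu$ and $W=\max_{i\le N}w_i$. The hypotheses give $N\le rh^2\le h^{2t}$. For integers $j\ge3t$, a union bound gives
$$\Pr[W\ge j]\le N(e\mu/j)^j\le h^{2t-j}.$$
Thus $\Pr[W\ge3t+x]\le e^{-bx/t}$ for $x\ge0$, and so $\|W\|_{L^{2b}}\le Ct$. This bound uses only the marginal laws of the $w_i$.

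Next let $Z=\sum_{i\le N}w_i^2$. Multinomial counts are negatively associated [JP83]. Expanding the power shows that $\mathbb EZ^b$ can only increase if the $w_i$ are made independent, so we assume they are for this estimate. Multiply the inequality
$$Z^{b-1}\le(Z-w_i^2)^{b-1}+b\,w_i^2Z^{b-2}$$
by $w_i^2$, sum over $i$, and take expectations. This gives
$$\mathbb EZ^b\le\mathbb EZ\cdot\mathbb EZ^{b-1}+b\,\mathbb E[W^2Z^{b-1}].$$
By Hölder's inequality, $\|Z\|_{L^b}\le\mathbb EZ+b\|W\|_{L^{2b}}^2\le2\mu N+Cbt^2\le Crt^2$.

Return to the original counts and write
$$\sum_{i\le N}(w_i-\mu)\zeta_i\zeta_i^T=\sum_{i\le N}(w_i-\mu)(\zeta_i\zeta_i^T-I)+\Big(\sum_{i\le N}w_i-\mu N\Big)I .$$
The weights $a_i=w_i-\mu$ satisfy $\|a\|_2\le\sqrt Z+\sqrt{\mu N}$ and $\|a\|_\infty\le W+1$. Fact 2.4, applied conditionally on the counts, bounds the first term in $L^b$ by $Crt$. The second term is a centered binomial, whose $L^b$ norm is at most $C(\sqrt{b\mu N}+b)\le Crt$. ∎

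**Proof of Lemma 3.10.** By Fact 2.2, the density $g_S$ satisfies Fact 2.3 with $a=d$, because $2d-d/4\ge d$.

Write $H=H_S(P)$. For a unit vector $u$, the function $u^THu$ is $1$-Lipschitz in $P$. It has mean zero, since the isometry $P\mapsto SP^{-1}S$ preserves $g_S$ and negates $H$. On a $1/4$-net of the sphere of size at most $9^d$, we have $\|H\|\le2\max_u|u^THu|$. Hence for $\lambda\ge0$,
$$\mathbb Ee^{\lambda\|H\|}\le2\cdot9^de^{2\lambda^2/d}.\tag{10}$$

(a) Apply Markov's inequality to (10) with $\lambda=d$.

(b) The gradient of $f_0$ is $2d\,(H_P(S)-H_P(S'))$, whose norm is at most $2d\,\delta_2(S,S')$. Fact 2.3 gives the bound on the moment generating function. The mean of $f_0$ is a KL divergence, so it is nonnegative. Taking $\lambda=-1$ and using $\mathbb Ee^{-f_0}=1$ gives $\mathbb Ef_0\le2v$.

(c) If $\delta_1(S,S')\le w$, then
$$\delta_2(S',P)^2\ge\|H-H_S(S')\|_F^2\ge\|H\|_F^2-2w\|H\|.$$
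So $g_{S'}(P)\le g_S(P)e^{2dw\|H\|}$. Apply (10) with $\lambda=2dw$. ∎

**Proof of Lemma 3.12.** Let $\phi(x)=e^{\lambda x}-1+\lambda(e^{-x}-1)$. Since $\mathbb E_pe^{-f}=1$, we have $\mathbb E_pe^{\lambda f}=1+\mathbb E_p\phi(f)$.

Both $\phi$ and $\phi'$ vanish at zero. Taylor's theorem bounds $\phi(x)$ by $\frac12\lambda(\lambda+1)x^2e^{\lambda x}$ for $x\ge0$, and by $\frac12\lambda(\lambda+1)x^2e^{-x}$ for $x<0$. Therefore
$$\mathbb E_p\phi(f)\le\tfrac12\lambda(\lambda+1)\Big(\mathbb E_p\big[f_+^2e^{\lambda f_+}\big]+\mathbb E_{p'}\big[(-f)_+^2\big]\Big).$$
Now use $x^2e^{\lambda x}\le2v\,e^{v\lambda^2/2}e^{x^2/v}$ and $x^2\le v\,e^{x^2/v}$. The hypotheses give
$$\mathbb E_pe^{\lambda f}\le1+9v\lambda(\lambda+1)e^{v\lambda^2/2}\le e^{10v\lambda(\lambda+1)}.$$
Taking logarithms and dividing by $\lambda$ proves the lemma. ∎
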